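# Perfect simulation from a known normalizing constant, without mixing bounds: the Kac stopping rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a Markov kernel leaving $\pi$ invariant, and let $\mathsf C$ be a $\pi$-accessible set on which $\pi$ can be sampled exactly. We show that if the number $\pi(\mathsf C)$ is known, the memoryless Kick-Kac teleportation process can be stopped at an almost surely finite time at which its law is exactly $\pi$. No coupling, reversibility or bound on the rate of convergence is needed. Combined with a properly weighted sampler, the same rule turns any nonnegative unbiased estimator of the reciprocal normalizing constant into a perfect sampler. For countable chains accessed through simulation, we deduce a necessary and sufficient condition for a class of chains to admit a perfect sampler. We also compute the tail of the number of excursions used. When the excursion length has finite, nonzero variance, this tail is of order $n^{-1/2}$, so the mean is infinite. For countable chains of which only the stationary mass of one state is known, no perfect sampler can improve the exponent, and none that works by generating excursions can improve the leading constant.

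## 1. Introduction

A Markov chain Monte Carlo (MCMC) run does not reveal whether it has converged, since a mode that has not been visited leaves no trace in the output. This paper asks what side information is needed to obtain an exact draw from the target $\pi$.

Our starting point is the work of Douc, Durmus, Enfroy and Olsson [4]. Let $P$ be a $\pi$-invariant kernel on a measurable space $(\mathsf E,\mathcal E)$. Let $\mathsf C$ be *$\pi$-accessible*, meaning that it is reached with positive probability from $\pi$-almost every point. Write $\pi_{\mathsf C}=\pi(\cdot\mid\mathsf C)$, and let $\sigma_{\mathsf C}$ be the return time to $\mathsf C$. Kac's theorem [4, Theorem 2.1] states that for measurable $h\ge0$,

$$
\pi(h)=\pi(\mathsf C)\,\mathbb E_{\pi_{\mathsf C}}\Big[\sum_{k=0}^{\sigma_{\mathsf C}-1}h(X_k)\Big]. \tag{1.1}
$$

The memoryless *Kick-Kac teleportation* (KKT) process $(Y_t)$ of [4] follows $P$, except that each move into $\mathsf C$ is replaced by a fresh draw from $\pi_{\mathsf C}$.

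Taking $h=1$ in (1.1) shows that the mean time between teleportations is $1/\pi(\mathsf C)$, *whatever the kernel*. A run that is missing part of the target therefore teleports too often. This suggests stopping as soon as the number of teleportations falls behind the rate prescribed by (1.1). Start from $Y_0\sim\pi_{\mathsf C}$, let $J_t$ count the teleportations at times $1,\dots,t$, let $U$ be an independent uniform variable, and set

$$
T=\inf\{t\ge0:\ (t+1)\,\pi(\mathsf C)>J_t+U\}. \tag{1.2}
$$

We show that $T$ is almost surely finite and that $Y_T$ has law exactly $\pi$.

Existing general methods of perfect simulation use information about the dynamics. Coupling from the past [25] needs a coupling whose coalescence can be detected, and its extension to geometrically ergodic chains [13] needs a drift condition. The regenerative samplers of [22, 8, 16] need a known Doeblin constant, and that of [5] needs an explicit tail bound on the regeneration time. The reduction of [6], for finite spaces, needs a bound on the mixing time. Asmussen, Glynn and Thorisson [1] asked for which classes of processes an exact stationary draw is possible from simulation alone. They showed that it is possible for finite chains (see also [18]) and several other classes, and impossible for the class of all countable chains. To our knowledge, no necessary and sufficient condition has been published.

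The form of (1.2) is not new. It is a balancing time of the kind used for Skorokhod embeddings [2], extra head schemes [17, 9] and unbiased shifts [15]. The closest work is that of Mörters and Redl [21]: for a countable chain with $\mathsf C$ a single state and $1/\pi(\mathsf C)$ an integer, (1.2) is a special case of their embedding. In those papers the law of the process is given. We use the fact that, for the target $\pi$, the rule depends on an *unknown* kernel through a single number. The exponent $1/2$ also appears in that literature, in lower bounds for shifts of a whole two-sided path. Those bounds do not apply here, since we constrain only the law of the output.

In this paper, we

- prove that the rule is exact on general state spaces when $\pi(\mathsf C)$ is known or the target density is normalized, and bound its running time for reversible kernels in terms of mixing within modes only;
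- show that, for a positive density known up to a constant $Z$, and given a positive proposal density, perfect sampling is equivalent to nonnegative unbiased estimation of $1/Z$;
- characterize the classes of countable chains, and the classes of cycle-length laws of discrete-time regenerative processes, that admit a perfect sampler;
- prove lower bounds for countable chains showing that the exponent of the rule, its leading constant among excursion-based samplers, and its worst-case bias under an inexact constant are optimal.

### Outline of the paper and the results

Section 2 defines the rule for arbitrary weighted samples. Theorem 2.1 gives the law of its output and the exact tail of its running time. Section 3 applies it to the KKT process (Theorem 3.1), to multi-modal targets (Proposition 3.2) and to estimators of $1/Z$ (Corollary 3.4).

Section 4 contains the characterization (Theorem 4.1). A class of countable chains admits a perfect sampler if and only if the stationary mass of a reference state is continuous on the class and satisfies a polynomial lower bound. This is an existence statement and makes no claim of efficiency.

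Section 5 contains the lower bounds (Theorem 5.1 and Corollary 5.4). Two technical proofs are deferred to Appendix A.

Throughout, $\varphi$ is the standard normal density, so that $\varphi(0)\approx0.399$, and $d_{\rm TV}(\mu,\nu)=\sup_{\mathsf A}|\mu(\mathsf A)-\nu(\mathsf A)|$.

## 2. The Kac stopping rule

A *weighted list* is a finite, possibly empty, sequence $L=((w_0,x_0),\dots,(w_{\ell-1},x_{\ell-1}))$ in $[0,\infty)\times\mathsf E$. Its *mass* is $W=\sum_kw_k$. For $y\in[0,W)$, set $L(y)=x_k$, where $k$ is determined by
$$w_0+\dots+w_{k-1}\le y<w_0+\dots+w_k.$$
The *mean measure* of a random list is

$$
\nu(\mathsf A)=\mathbb E\Big[\sum_kw_k\mathbf 1_{\mathsf A}(x_k)\Big]=\mathbb E\Big[\int_0^W\mathbf 1_{\mathsf A}(L(y))\,dy\Big].
$$

Let $L_1,L_2,\dots$ be independent copies of $L$, with masses $W_1,W_2,\dots$

> **Algorithm 1** (the Kac stopping rule)
>
> Draw $U$ uniformly on $[0,1)$, independently of the lists, and set $D\leftarrow U$. For $n=1,2,\dots$:
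>
> 1. For each entry $(w,x)$ of $L_n$ in turn, set $D\leftarrow D-w$. If $D<0$, stop and return $Y=x$ and $N=n$.
> 2. Set $D\leftarrow D+1$.

We set $N=\infty$ if the algorithm never stops.

**Theorem 2.1.** *Assume that $c:=\nu(\mathsf E)\in(0,\infty)$.*

*(i) For every $\mathsf A\in\mathcal E$, we have $\mathbb P(N<\infty,\,Y\in\mathsf A)\le\nu(\mathsf A)$, with equality if $c\le1$.*

*(ii) For every $n\ge1$,*

$$
\mathbb P(N>n)=\mathbb E\Big[\Big(1-\frac{W_1+\dots+W_n}{n}\Big)^{+}\Big]. \tag{2.1}
$$

*In particular, $\mathbb P(N<\infty)=c\wedge1$.*

Unlike ordinary rejection sampling, the rule needs no bound on $W$. Unlike the greedy rejection sampler of [7], it does not use the law of $W$.

The proof uses a second identity of Kac [11], whose short proof we recall. Put $V_n=\sum_{i=1}^n(1-W_i)$ and $M_n=\max_{0\le k\le n}V_k$.

**Lemma 2.2.** *For $n\ge1$, $\mathbb E[M_n]-\mathbb E[M_{n-1}]=\mathbb E[V_n^+]/n$.*

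*Proof.* On $\{V_n\le0\}$ we have $M_n=M_{n-1}$. On $\{V_n>0\}$ we have $M_n=V_1+M'_{n-1}$, where $M'_{n-1}$ is formed from $W_2,\dots,W_n$. By exchangeability,
$$\mathbb E[M'_{n-1};V_n>0]=\mathbb E[M_{n-1};V_n>0]\quad\text{and}\quad\mathbb E[V_1;V_n>0]=\mathbb E[V_n^+]/n.$$
The identity follows. ∎

*Proof of Theorem 2.1.* If the algorithm reaches $L_j$, the counter then equals $U+V_{j-1}$. It reaches $L_j$ exactly when $U+V_k\ge1$ for $1\le k\le j-1$. It then stops in $L_j$ exactly when $y:=U+V_{j-1}<W_j$, and in that case it returns $L_j(y)$.

We change variables from $U$ to $y$ and introduce the reversed walk $\hat V_l=V_{j-1}-V_{j-1-l}$. The conditions $U\in[0,1)$ and $U+V_k\ge1$ for $1\le k\le j-1$ become

$$
\hat V_l\le y-1\quad(0\le l\le j-2),\qquad y-1<\hat V_{j-1}\le y .
$$

These force $y\ge0$. For $y\ge0$, the inequality $\hat V_{j-1}\le y$ is redundant, because the steps of the walk are at most one. The conditions therefore say that $j-1$ is the first index at which $\hat V$ exceeds $y-1$.

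The reversed walk has the law of $(V_l)_{l\le j-1}$ and is independent of $L_j$. Summing over $j\le n$ gives

$$
\mathbb P(N\le n,\,Y\in\mathsf A)=\mathbb E\Big[\int_0^{W\wedge(1+M_{n-1})}\mathbf 1_{\mathsf A}(L(y))\,dy\Big], \tag{2.2}
$$

where $L$ is independent of $M_{n-1}$. The right-hand side is at most $\nu(\mathsf A)$, which proves the inequality in (i).

Now take $\mathsf A=\mathsf E$. Since $(1-W+M_{n-1})^+$ has the law of $M_n$,

$$
\mathbb P(N\le n)=\mathbb E\big[1+M_{n-1}-(1-W+M_{n-1})^+\big]=1+\mathbb E[M_{n-1}]-\mathbb E[M_n].
$$

Lemma 2.2 gives (2.1), and the law of large numbers gives $\mathbb P(N=\infty)=(1-c)^+$. If $c\le1$, the two measures compared in (i) are ordered and have the same total mass, so they are equal. ∎

We will use the following elementary fact. If probability measures satisfy $\mu\le b\pi$ for a constant $b$, then $d_{\rm TV}(\mu,\pi)\le1-1/b$.

**Corollary 2.3.** *Write $\nu=c\pi$ with $\pi$ a probability measure, and let $v=\operatorname{Var}(W)/c^2\in[0,\infty]$.*

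*(i) If $c=1$, then $N<\infty$ almost surely, $Y\sim\pi$, and $\mathbb P(N>n)\le\frac12\sqrt{v/n}$. If also $v<\infty$, then*

$$
\lim_{n\to\infty}\sqrt n\,\mathbb P(N>n)=\varphi(0)\sqrt v. \tag{2.3}
$$

*(ii) If $c>1$, then the law of $Y$ is at most $c\pi$, and hence within $1-1/c$ of $\pi$ in total variation. Moreover, $\mathbb E[N]<\infty$ and $\mathbb E[N]\le1+c^2v/(2(c-1))$.*

*Proof.* If $c=1$, then (2.1) equals $\mathbb E|V_n|/(2n)$. The bound follows from the Cauchy–Schwarz inequality. The limit follows from the central limit theorem, since $V_n/\sqrt n$ is bounded in $L^2$.

If $c>1$, the first claim is Theorem 2.1(i). Next, $\mathbb P(N>n)\le\mathbb P(V_n>0)$, which decays exponentially by Chernoff's bound because $W\ge0$. Finally, (2.1) and Lemma 2.2 give $\mathbb E[N]=1+\mathbb E[\sup_nV_n]$. Kingman's inequality [14] bounds the mean supremum of a random walk with step mean $-m<0$ and step variance $s^2$ by $s^2/(2m)$, which gives the last claim. ∎

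**Remark 2.4.** The rule certifies its own accuracy when it is interrupted. Suppose only that $\nu\le\pi$ for a probability measure $\pi$, and that $\mathbb P(N\le n)>0$. By (2.2), the law of $Y$ given $N\le n$ is within $\mathbb P(N>n)$ of $\pi$ in total variation. This probability can be estimated from repeated runs.

## 3. The stopped Kick-Kac teleportation process

### 3.1. Exactness

We use the general memoryless process of [4, Section 4]. The set $\mathsf C$ is replaced by a measurable function $\alpha:\mathsf E\to[0,1]$, and the setting of the introduction is $\alpha=\mathbf 1_{\mathsf C}$.

**(A1)** The probability measure $\pi$ is invariant for $P$, and $a:=\pi(\alpha)>0$.

**(A2)** The set $\{\alpha>0\}$ is $\pi$-accessible.

Let $\tilde\pi=\alpha\pi/a$ and draw $Y_0\sim\tilde\pi$. Given $Y_{t-1}$, draw $Y^\star\sim P(Y_{t-1},\cdot)$. With probability $\alpha(Y^\star)$ the process *teleports*, and $Y_t$ is an independent draw from $\tilde\pi$. Otherwise $Y_t=Y^\star$. With $J_t$ and $U$ as in (1.2), define

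$$
T=\inf\{t\ge0:\ a(t+1)>J_t+U\}. \tag{3.1}
$$

Let $K(x,dy)=P(x,dy)(1-\alpha(y))$. Put $s_k=\pi K^k(\mathsf E)$, and let $s_\infty$ be the limit of this nonincreasing sequence.

**Theorem 3.1.** *Under (A1), we have $\mathbb P(T<\infty,\,Y_T\in\cdot\,)\le\pi$ and $\mathbb P(T=\infty)=s_\infty$. If (A2) also holds, then $T<\infty$ almost surely, and $(Y_{T+k})_{k\ge0}$ is a stationary Markov chain with marginal law $\pi$.*

The kernel may be non-reversible, periodic, reducible or deterministic. If (A2) fails, the rule runs forever with probability equal to the mass that the excursions miss.

*Proof.* Invariance gives $\pi=\alpha\pi+\pi K$. Iterating,

$$
\pi=a\sum_{k=0}^{n-1}\tilde\pi K^k+\pi K^n. \tag{3.2}
$$

The teleportations cut $(Y_t)$ into i.i.d. excursions. The length $\sigma$ of the first one satisfies $\mathbb P(\sigma>k,\,Y_k\in\cdot\,)=\tilde\pi K^k$. In particular, $\mathbb E[\sigma]\le1/a$.

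Turn each excursion into a list by giving every state the weight $a$. The mean measure is $\nu=a\sum_{k\ge0}\tilde\pi K^k$. By (3.2), $\nu\le\pi$ and $\nu(\mathsf E)=1-s_\infty$. After Algorithm 1 has processed $Y_t$, its counter is $U+J_t-a(t+1)$. It therefore returns $Y_T$, and the first assertion follows from Theorem 2.1.

Under (A2), the generalized Kac theorem [4, Proposition 4.1] states that $\nu=\pi$. Hence $T<\infty$ almost surely and $Y_T\sim\pi$. The chain $(Y_t)$ has kernel $K(x,\cdot)+P\alpha(x)\tilde\pi$, which preserves $\pi$. It is Markov in the filtration that also contains $U$ and the teleportation indicators, and $T$ is a stopping time of that filtration. The strong Markov property completes the proof. ∎

### 3.2. Running time for multi-modal targets

The next assumption asks for mixing within each mode and for teleportation from each mode. It allows $P$ never to move between modes. Inner products and norms are those of $L^2(\pi)$.

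**(A3)** The kernel $P$ is $\pi$-reversible. There are constants $\gamma,a_0\in(0,1]$ and a countable partition $(\mathsf E_i)$ of $\mathsf E$ into sets of positive measure such that, with $\pi_i=\pi(\cdot\mid\mathsf E_i)$, we have $\inf_i\pi_i(\alpha)\ge a_0$ and

$$
\gamma\sum_i\pi(\mathsf E_i)\operatorname{Var}_{\pi_i}(h)\le\langle h,(I-P)h\rangle,\qquad h\in L^2(\pi).
$$

For the trivial partition, this is a spectral gap condition, with $a_0=a$.

**Proposition 3.2.** *Under (A1) and (A3), $Y_T\sim\pi$ and, for every $t>0$,*

$$
\mathbb P(T\ge t)\le(\gamma a_0t)^{-1/2}.
$$

The rule does not need to know $\gamma$, $a_0$ or the partition.

*Proof.* Let $\rho=\sqrt{1-\alpha}$ and $Ag=\rho P(\rho g)$. The operator $A$ is self-adjoint and maps nonnegative functions to nonnegative functions. Its norm is therefore the supremum of $\langle g,Ag\rangle$ over $g\ge0$ with $\|g\|=1$. For such $g$, (A3) and the Cauchy–Schwarz inequality give

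$$
\langle g,Ag\rangle\le(1-\gamma)\|\rho g\|^2+\gamma\sum_i\pi(\mathsf E_i)\,\pi_i(\rho g)^2\le1-\gamma+\gamma(1-a_0).
$$

Thus, for $k\ge1$,
$$s_k=\langle\rho,A^{k-1}\rho\rangle\le(1-a)(1-\gamma a_0)^{k-1}.$$
In particular $s_\infty=0$, so $Y_T\sim\pi$ by Theorem 3.1.

By (3.2), $a\,\mathbb P(\sigma>k)=s_k-s_{k+1}$. Using $a\ge a_0$, we obtain

$$
\mathbb E[(a\sigma)^2]=a\sum_{k\ge0}(2k+1)(s_k-s_{k+1})=a+2a\sum_{k\ge1}s_k\le a+\frac{2a(1-a)}{\gamma a_0}\le\frac{2a}{\gamma a_0}.
$$

Let $N=J_T+1$ be the number of excursions begun. If $T\ge1$, the rule did not stop at time $T-1$, so $aT\le J_{T-1}+U<N$. The bound $aT<N$ also holds if $T=0$.

If $at<1$, the claimed estimate is trivial. Otherwise take $n=\lfloor at\rfloor\ge at/2$. Corollary 2.3(i) gives
$$\mathbb P(T\ge t)\le\mathbb P(N>n)\le\Big(\frac{a}{2\gamma a_0n}\Big)^{1/2}\le(\gamma a_0t)^{-1/2}.\qquad∎$$

### 3.3. Normalizing constants

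If the density of $\pi$ is normalized, the integral $a$ need not be computed. Let $p$ be this density, let $q$ be a proposal density for the same reference measure, and let $\beta>0$. Following [3] and [4, Section 4.2], take $\alpha=1\wedge(\beta q/p)$, with $\alpha=1$ where $p=0$.

Form a list as follows. Draw $X\sim q$ and accept it with probability $1\wedge p(X)/(\beta q(X))$. If it is rejected, the list is empty. If it is accepted, run one excursion from $X$ and give every state the weight $\beta$.

**Corollary 3.3.** *Under (A1) and (A2), Algorithm 1 applied to these lists stops almost surely and returns an exact draw from $\pi$. If $q>0$ $\pi$-almost everywhere, this holds for every $\pi$-invariant kernel $P$.*

*Proof.* The accepted point has sub-probability law $\alpha\pi/\beta$. The mean measure is therefore $\sum_{k\ge0}(\alpha\pi)K^k=\pi$, and Corollary 2.3(i) applies. If $q>0$ $\pi$-almost everywhere, then $\pi(\alpha>0)=1$, which implies $a>0$ and (A2). ∎

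A suitable estimator can replace the constant. Call a random list *properly weighted* if its mean measure is $Z\pi$ for some $Z\in(0,\infty)$. Examples are importance sampling, annealed importance sampling [23], and KKT excursions with unit weights, for which $Z=1/a$ under (A1) and (A2).

**Corollary 3.4.** *Suppose that we can simulate a properly weighted list and, independently, a variable $R\ge0$ with $\mathbb E[R]=1/Z$. Then we can draw exactly from $\pi$. If $v=\operatorname{Var}(W/Z)$ and $v'=\operatorname{Var}(ZR)$, the number $N$ of calls to each simulator satisfies*

$$
\mathbb P(N>n)\le\tfrac12\sqrt{(v+v'+vv')/n}.
$$

*In particular, let $\pi$ have density $f/Z$, where $f>0$ can be evaluated. Let $q>0$ be a probability density that can be sampled and evaluated. Then a perfect sampler for $\pi$ yields a nonnegative unbiased estimator of $1/Z$, and conversely.*

*Proof.* Multiply the weights of each list by an independent copy of $R$. The new lists have mean measure $\pi$, and their masses have variance $(1+v)(1+v')-1$. Apply Corollary 2.3(i).

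For the last assertion, the one-entry list $(f(X)/q(X),X)$ with $X\sim q$ is properly weighted. In the other direction, if $Y\sim\pi$, then $q(Y)/f(Y)$ has mean $1/Z$. ∎

Exact pseudo-marginal inference for doubly intractable models calls for nonnegative unbiased estimators of $1/Z$. Møller et al. [20] obtain them from perfect samples. Russian roulette estimators [19] avoid perfect sampling but may be negative, and Jacob and Thiery [10] show that there is no general way to remove the sign. Corollary 3.4 shows that any construction that does remove it, however specific to the model, also provides a perfect sampler.

## 4. A characterization of perfect simulation

### 4.1. Classes of countable chains

Let $\mathcal M$ be the set of stochastic matrices on $\mathbb N=\{0,1,\dots\}$ for which $0$ is positive recurrent. We equip it with the topology of entrywise convergence. For $P\in\mathcal M$, let $\mathsf E_P$ be the communicating class of $0$, and let $\pi_P$ be the invariant law carried by $\mathsf E_P$. With $\sigma$ the return time to $0$, put

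$$
a(P)=\pi_P(0)=1/\mathbb E^P_0[\sigma].
$$

A *procedure* has a random seed. As a measurable function of the seed and of the answers received so far, it does one of two things. It may query a state $x$ and receive an independent draw from $P(x,\cdot)$, or it may stop and return a value. It has no other access to $P$. As in the theory of Bernoulli factories [12], we impose no computability requirement.

A *perfect sampler for* $\mathcal P\subset\mathcal M$ is a procedure that, for every $P\in\mathcal P$, stops almost surely and returns a draw from $\pi_P$. A *monomial* is a function $b(Q)=\prod_{i=1}^rQ(x_i,y_i)$, where $r=0$ is allowed.

**Theorem 4.1.** *For any $\mathcal P\subset\mathcal M$, the following are equivalent.*

*(a) There is a perfect sampler for $\mathcal P$.*

*(b) There is a procedure that, for every $P\in\mathcal P$, stops almost surely and returns a nonnegative variable with mean $a(P)$.*

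*(c) The function $a$ is continuous on $\mathcal P$. Moreover, for every $P\in\mathcal P$ there are a monomial $b$ with $b(P)>0$ and a constant $c>0$ such that $a(Q)\ge c\,b(Q)$ for all $Q\in\mathcal P$.*

*In particular, if $\inf_{\mathcal P}a>0$, a perfect sampler exists if and only if $a$ is continuous on $\mathcal P$.*

Call $h:\mathcal P\to(0,\infty)$ *admissible* if it has the properties required of $a$ in (c). A *positive polynomial* is a finite combination, with nonnegative coefficients, of products of terms $Q(x,y)$ and $1-Q(x,y)$. The next lemma adapts the successive approximation idea of Keane and O'Brien [12] to infinitely many parameters and an arbitrary domain. See [24] for finitely many parameters.

**Lemma 4.2.** *Every admissible function is, on $\mathcal P$, a countable sum of positive polynomials.*

The proof is given in Appendix A.1.

*Proof of Theorem 4.1.* (a)⇒(b). Return the indicator that the sample equals $0$.

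(b)⇒(a). An excursion from $0$ with unit weights has mean measure $\pi_P/a(P)$. Apply Corollary 3.4.

(b)⇒(c). For a finite transcript $\tau=((x_1,y_1),\dots,(x_r,y_r))$, let $b_\tau$ be the corresponding monomial. Feed the procedure the answers $y_1,\dots,y_r$. Let $c_\tau$ be the expectation over the seed of the returned value, on the event that it asks exactly $x_1,\dots,x_r$ and then stops. This coefficient does not depend on $P$, and

$$
a(P)=\sum_\tau c_\tau b_\tau(P),\qquad P\in\mathcal P.
$$

Here we omit the transcripts whose monomial vanishes on all of $\mathcal P$, so the remaining $c_\tau$ are finite. Since $a(P)>0$, some term is positive at $P$, and this term gives the monomial bound.

The series also shows that $a$ is lower semicontinuous on $\mathcal P$. On the other hand, $1/a(P)$ is the sum over excursions of length times probability, which is again a nonnegative series of monomials. So $1/a$ is lower semicontinuous too, and $a$ is continuous.

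(c)⇒(b). By Lemma 4.2, write $a=\sum_{i\ge1}p_i$ with each $p_i$ a positive polynomial. Each $p_i$ has a nonnegative unbiased estimator $\hat p_i$ that uses finitely many queries: replace every factor by an indicator obtained from a separate query. Draw $I$ with $\mathbb P(I=i)=2^{-i}$ and return $2^I\hat p_I$. ∎

### 4.2. Revisiting the initial transient problem of [1]

Theorem 4.1 accounts for both the positive result on finite chains and the negative result on countable chains in [1].

For irreducible chains on $\{0,\dots,d-1\}$, the Markov chain tree theorem expresses $a$ as a continuous ratio of polynomials. It also gives $a\ge d^{1-d}b$ for the monomial $b$ of any spanning tree directed towards $0$. So (c) holds. On all of $\mathcal M$, the function $a$ is discontinuous, because one can attach a state that is rarely entered and has a long holding time.

The monomial condition cannot be dropped. Consider the walk on $\mathbb N$ that steps up with unknown probability $u\in(0,1/2)$ and otherwise steps down, staying put at $0$ instead. Here $a=(1-2u)/(1-u)$ is continuous. But it tends to zero as $u\to1/2$, and no monomial $u^i(1-u)^j$ does. This class therefore has no perfect sampler.

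We also obtain the answer for regenerative processes in discrete time. Let $\mathcal F$ be a set of laws on $\{1,2,\dots\}$ with finite means $m(F)$, under pointwise convergence. The input is now an i.i.d. sequence of cycles, that is, finite paths in a measurable space containing a copy of $\mathbb N$. The stationary law is the normalized mean occupation measure of a cycle.

**Corollary 4.3.** *A single procedure samples the stationary law exactly, for all cycle distributions whose length has a law in $\mathcal F$, if and only if both of the following hold:*

- *the mean $m$ is continuous on $\mathcal F$;*
- *each $F\in\mathcal F$ has support points $k_1,\dots,k_r$, not necessarily distinct, with $\sup_{G\in\mathcal F}m(G)\prod_iG(k_i)<\infty$.*

*Proof.* Define $P_F(0,k-1)=F(k)$ and $P_F(k,k-1)=1$ for $k\ge1$. Then $a(P_F)=1/m(F)$, and the two conditions are condition (c) for the class $\{P_F:F\in\mathcal F\}$. They are necessary because the excursions of $P_F$ are cycles with length law $F$.

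Conversely, assume that they hold. Queries to $P_F$ can be simulated from cycle lengths, so Theorem 4.1 gives a nonnegative unbiased estimator of $1/m(F)$. Apply Corollary 3.4 to fresh cycles with unit weights. ∎

## 5. Optimality of the stopping rule

Fix $a\in(0,1)$ and let $\mathcal M_a=\{P\in\mathcal M:a(P)=a\}$. The rule (3.1), with $\alpha=\mathbf 1_{\{0\}}$, is a perfect sampler for $\mathcal M_a$. We now show that its heavy tail is unavoidable. The bound holds chain by chain, provided that infinitely many state labels are unused.

Call a procedure *excursion-based* if it uses its queries only to generate complete, independent excursions from $0$. This covers every rule that watches a single trajectory started at $0$, if we count the excursions that it begins.

**Theorem 5.1.** *Let $P\in\mathcal M_a$ be such that $\mathbb N\setminus\mathsf E_P$ is infinite and $\sigma$ is not almost surely constant. Run any perfect sampler for $\mathcal M_a$ on $P$.*

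*(i) Its number $T$ of queries satisfies $\mathbb E[\sqrt T]=\infty$.*

*(ii) Suppose that $v=\operatorname{Var}(a\sigma)<\infty$ and that the sampler is excursion-based. Then its number $N$ of excursions satisfies*

$$
\liminf_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac{\mathbb P(N>k)}{\sqrt k}\ \ge\ \varphi(0)\sqrt v. \tag{5.1}
$$

*In particular, $\limsup_n\sqrt n\,\mathbb P(N>n)\ge\varphi(0)\sqrt v$. If $P$ is reversible on $\mathsf E_P$, part (ii) holds even for samplers that are perfect only on the reversible members of $\mathcal M_a$.*

By (2.3), the Kac stopping rule attains equality in (5.1) for all such $P$ simultaneously.

The proof has two ingredients. The first is a quantitative form of the hidden-state argument behind the negative results of [1]. It shows that a sampler must sometimes run forever when the excursions are too short.

**Lemma 5.2.** *Suppose that, for every $P'\in\mathcal M_a$, a procedure stops almost surely and its output is within $\varepsilon$ of $\pi_{P'}$ in total variation. Let $Q\in\mathcal M$ satisfy $a(Q)>a$, with $\mathbb N\setminus\mathsf E_Q$ infinite. Then, on $Q$, the procedure stops with probability at most $a/a(Q)+\varepsilon$. If $Q$ is reversible on $\mathsf E_Q$, the hypothesis is needed only for reversible $P'$.*

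*Proof.* Put $m=1/a(Q)$. Take $z\notin\mathsf E_Q$ and a small $\eta>0$. Let $P'$ agree with $Q$ except for the two rows

$$
P'(0,\cdot)=(1-\eta)Q(0,\cdot)+\eta\delta_z,\qquad P'(z,\cdot)=r\delta_0+(1-r)\delta_z,
$$

where $r$ is defined by $\eta/r=1/a-m+\eta(m-1)$. For small $\eta$ we have $r\in(0,1]$.

The mean return time under $P'$ is $(1-\eta)m+\eta(1+1/r)=1/a$. Hence $P'\in\mathcal M_a$, and $\pi_{P'}(z)=a\eta/r\ge1-am$. Attaching $z$ in this way preserves reversibility.

Couple the runs on $P'$ and $Q$ for $n$ queries. Unless $z$ is queried, each pair of answers differs with probability at most $\eta$. Let $\epsilon_z$ be the probability, on $Q$, that $z$ is among the first $n$ queries or is returned. With $T$ the number of queries,

$$
1-am-\varepsilon\le\mathbb P^{P'}(\text{the output is }z)\le\mathbb P^{Q}(T>n)+\epsilon_z+n\eta .
$$

Since $\sum_z\epsilon_z\le n+1$, the infimum of $\epsilon_z$ over $z\notin\mathsf E_Q$ is zero. Let $\eta\to0$, take this infimum, and let $n\to\infty$. ∎

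The second ingredient turns this into a tail bound with a sharp constant. Let $\omega_1,\omega_2,\dots$ be i.i.d. observations, independent of a $\sigma$-field $\mathcal G$. Let $X_i=X(\omega_i)$ have mean zero and variance one, and be bounded above. For $\theta>0$, let $\mathbb P^\theta$ be obtained by reweighting the law of each $\omega_i$ proportionally to $e^{\theta X}$, keeping independence and the law on $\mathcal G$.

**Lemma 5.3.** *Let $N$ be a possibly infinite stopping time of the filtration generated by $\mathcal G$ and the observations. Suppose that $\liminf_{\theta\downarrow0}\mathbb P^\theta(N=\infty)/\theta\ge\kappa>0$. Then*

$$
\liminf_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac{\mathbb P(N>k)}{\sqrt k}\ge\varphi(0)\,\kappa .
$$

*In particular, $\mathbb E[\sqrt N]=\infty$.*

The proof is given in Appendix A.2.

*Proof of Theorem 5.1.* We begin with (ii). Let $\omega_i$ be the successive excursions, and let $X=(1-a\sigma)/\sqrt v$. Reweighting by $e^{\theta X}$ is the same as reweighting by $s^\sigma$, where $s=e^{-\theta a/\sqrt v}$.

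The reweighted excursions come from a Markov chain. For $x\in\mathsf E_P$, let $h(x)=\mathbb E_x^P[s^\sigma]$. Let $\bar h=h$ away from $0$, and $\bar h(0)=1$. On $\mathsf E_P$, define

$$
Q(x,y)=s\,P(x,y)\,\bar h(y)/h(x),
$$

and keep the other rows of $P$. The rows of $Q$ sum to one. By telescoping, the probability of an excursion of length $\ell$ is multiplied by $s^\ell/h(0)$, as required. If $P$ is reversible, then $Q$ is reversible with respect to $\pi_Ph\bar h$.

We have $\mathsf E_Q=\mathsf E_P$ and, by dominated convergence,

$$
1-a/a(Q)=\sqrt v\,\mathbb E^\theta[X]=\sqrt v\,\theta+o(\theta).
$$

Lemma 5.2 with $\varepsilon=0$ gives $\mathbb P^\theta(N=\infty)\ge\sqrt v\,\theta+o(\theta)$. Lemma 5.3 now gives (5.1).

For (i), let $g(y)$ be the expected hitting time of $0$ from $y\in\mathsf E_P$, with $g(0)=0$. Then

$$
Pg=g-1+a^{-1}\mathbf 1_{\{0\}}\quad\text{on }\mathsf E_P.
$$

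Suppose that $g$ were constant on the support of every row. Then $g$ would equal $1/a-1$ after the first step of an excursion and fall by one at each later step, so $\sigma$ would be constant. Hence there are $x,y\in\mathsf E_P$ with $P(x,y)\in(0,1)$ and $\Delta:=Pg(x)-g(y)>0$.

Generate in advance an i.i.d. sequence of answers for each state. Let $(\omega_i)$ be the sequence for $x$, and let $\mathcal G$ contain the seed and all the other sequences. Let $X$ be the standardized indicator of $\{\omega=y\}$. Let $N$ be the number of queries to $x$ if the sampler stops, and $N=\infty$ otherwise. This is a stopping time, and $N\le T$.

Under $\mathbb P^\theta$, the answers come from the matrix $Q$ obtained from $P$ by replacing row $x$ with $(1-\lambda)P(x,\cdot)+\lambda\delta_y$. Here $\lambda/\theta$ has a positive limit as $\theta\downarrow0$. Thus $Qg=Pg-\lambda\Delta\mathbf 1_{\{x\}}$.

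Sum the expected increments of $g$ along the $Q$-chain from $0$ up to time $\sigma\wedge n$, use $g\ge0$, and let $n\to\infty$. This gives

$$
\mathbb E_0^Q[\sigma]\le1/a-\lambda\Delta\,p_x ,
$$

where $p_x>0$ is the probability that an excursion contains $x$. This probability is the same under $P$ and $Q$. Lemma 5.2 gives $\mathbb P^\theta(N=\infty)\ge a\lambda\Delta p_x$, and Lemma 5.3 gives $\mathbb E[\sqrt N]=\infty$. ∎

Finally, when the constant is known only approximately, the unavoidable bias equals the relative uncertainty in the constant.

**Corollary 5.4.** *Let $0<a<\bar a\le1$ and $\mathcal P=\{P\in\mathcal M:a\le a(P)\le\bar a\}$. Among procedures that stop almost surely on $\mathcal P$, the smallest possible worst-case total variation error is exactly $1-a/\bar a$. It is attained by the rule (3.1) with $\bar a$ in place of $a$.*

*Proof.* For this rule, the mean measure is $c\,\pi_P$ with $c=\bar a/a(P)\in[1,\bar a/a]$. Corollary 2.3 gives the upper bound.

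For the lower bound, apply Lemma 5.2 to a matrix $Q$ with $\mathsf E_Q\subset\{0,1\}$ and $a(Q)=\bar a$. The procedure stops almost surely on $Q$, so $1\le a/\bar a+\varepsilon$. ∎

## Appendix A. Proofs of the technical lemmas

### A.1. Proof of Lemma 4.2

It suffices to show the following. For every admissible $h$, there is a countable sum $s$ of positive polynomials that is continuous on $\mathcal P$ and satisfies

$$
h/4\le s\le3h/4\quad\text{on }\mathcal P. \tag{A.1}
$$

Indeed, $h-s$ is then admissible and at most $3h/4$. Repeating the construction on the successive remainders leaves at most $(3/4)^kh$ after $k$ rounds, which proves the lemma.

View $\mathcal P$ as a subset of the cube $[0,1]^{\mathbb N\times\mathbb N}$. For $P\in\mathcal P$, choose a monomial $b_P$ and a constant $c_P>0$ with $b_P(P)>0$ and $h\ge c_Pb_P$ on $\mathcal P$. By continuity, there is a continuous function $\psi_P$ from the cube to $[0,1]$, depending on finitely many coordinates, such that:

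- $\psi_P=1$ on a neighborhood of $P$;
- $b_P>b_P(P)/2$ on $\{\psi_P>0\}$;
- $|h-h(P)|\le h/4$ on $\{\psi_P>0\}\cap\mathcal P$.

Since $\mathcal P$ is separable and metrizable, countably many of these neighborhoods cover it. Index their centers as $P_1,P_2,\dots$, and abbreviate the associated objects to $\psi_i,b_i,c_i$. Put
$$\zeta_i=\psi_i\prod_{j<i}(1-\psi_j).$$
On $\mathcal P$, these functions form a locally finite partition of unity.

The function $\zeta_i/b_i$, set to zero where $\zeta_i=0$, is continuous and nonnegative, and it depends on finitely many coordinates. Its Bernstein polynomials are positive polynomials and converge uniformly. So there is a positive polynomial $q_i$ with

$$
\big|q_i-h(P_i)\zeta_i/(2b_i)\big|\le2^{-i-3}c_i .
$$

The positive polynomial $p_i=b_iq_i$ then satisfies, on $\mathcal P$,

$$
\big|p_i-h(P_i)\zeta_i/2\big|\le2^{-i-3}c_ib_i\le2^{-i-3}h. \tag{A.2}
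$$

Let $s=\sum_ip_i$ and $s_0=\sum_ih(P_i)\zeta_i/2$. The function $s_0$ is continuous, and $|s_0-h/2|\le h/8$. By (A.2), the series for $s-s_0$ converges locally uniformly on $\mathcal P$, and $|s-s_0|\le h/8$. Hence $s$ is continuous and satisfies (A.1). ∎

### A.2. Proof of Lemma 5.3

We may assume $N\ge1$. Let $X\le B$ with $B>0$, and put $S_k=X_1+\dots+X_k$. We construct a nonnegative function of $(S_k,k)$ whose drift compares $\mathbb P(N>k)$ with $\mathbb P^\theta(N>k)$, for $\theta$ of order $k^{-1/2}$.

*Step 1: the test function.* Fix $u,\delta>0$. Put

$$
\ell(z)=e^{uz-u^2/2}=\frac{\varphi(z-u)}{\varphi(z)},\qquad\Psi(z)=\int_z^\infty\varphi(y)\,dy.
$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\delta,\infty)$. Define
$$g(z)=\chi(z)\,\Psi(z-u)/\varphi(z).$$
Let $f\ge0$ vanish on $(-\infty,0]$ and satisfy $f''=g$. Let $w(z)=zf'(z)-f(z)$. Then

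$$
w'=zg,\qquad (g-w)'=\chi'\,\frac{\Psi(\cdot-u)}{\varphi}-\chi\,\ell .
$$

Integrating the second identity gives, for all real $z$,

$$
g(z)-w(z)\le H-\frac{\ell(z)}u,\qquad H:=\frac1{\varphi(\delta)}+\frac{\ell(\delta)}u. \tag{A.3}
$$

In what follows, $C$ denotes constants depending only on $u$, $\chi$ and $B$. By the Mills ratio bound, $(1+z)\Psi(z-u)\le C\varphi(z-u)$ for $z\ge0$. Hence $|g'|+|w'|\le C\ell$ on $\mathbb R$. Integrating, we get $|g|+|w|\le C\ell$ and

$$
|g(z+y)-g(z)|+|w(z+y)-w(z)|\le C\,\ell(z)\,(1\wedge|y|),\qquad y\le2B. \tag{A.4}
$$

*Step 2: its drift.* Let $\Phi(x,t)=\sqrt t\,f(x/\sqrt t)$, so that

$$
\partial_x^2\Phi=\frac{g(x/\sqrt t)}{\sqrt t},\qquad\partial_t\Phi=-\frac{w(x/\sqrt t)}{2\sqrt t}.
$$

We claim that there is a sequence $\epsilon_k\to0$ such that, for all $x\le Bk$ and with $z=x/\sqrt k$,

$$
\mathbb E[\Phi(x+X,k+1)]-\Phi(x,k)\le\frac{g(z)-w(z)+\epsilon_k\ell(z)}{2\sqrt k}. \tag{A.5}
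$$

If $x\le-B$, the left-hand side, $g(z)$ and $w(z)$ all vanish. Assume therefore that $|x|\le Bk$.

Taylor's formula and $\mathbb E[X]=0$ give

$$
\mathbb E[\Phi(x+X,k)]-\Phi(x,k)=\frac1{\sqrt k}\,\mathbb E\Big[X^2\int_0^1(1-r)\,g\big(z+rX/\sqrt k\big)\,dr\Big].
$$

By (A.4), this differs from $g(z)/(2\sqrt k)$ by at most
$$Ck^{-1/2}\ell(z)\,\mathbb E\big[X^2(1\wedge|X|/\sqrt k)\big].$$

Next,

$$
\Phi(x+X,k+1)-\Phi(x+X,k)=-\int_k^{k+1}\frac{w(z+y_t)}{2\sqrt t}\,dt,\qquad y_t=\frac{x+X}{\sqrt t}-\frac x{\sqrt k}.
$$

Here $y_t\le2B$ and $|y_t|\le(|X|+B)/\sqrt k$. By (A.4), the expectation of this increment differs from $-w(z)/(2\sqrt k)$ by at most
$$Ck^{-1/2}\ell(z)\Big(\mathbb E\big[1\wedge(|X|+B)/\sqrt k\big]+1/k\Big).$$

Both expectations in the error bounds tend to zero by dominated convergence. This proves (A.5).

*Step 3: summation.* Sum the increments of $\Phi(S_k,k)$ up to time $N\wedge(n+1)$. Since $\Phi\ge0$, (A.3) and (A.5) give

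$$
-2\,\mathbb E[\Phi(S_1,1)]\le\sum_{k=1}^n\frac1{\sqrt k}\Big\{H\,\mathbb P(N>k)-\Big(\frac1u-\epsilon_k\Big)\mathbb E\big[\ell(S_k/\sqrt k);\,N>k\big]\Big\}. \tag{A.6}
$$

Because $X$ is bounded above and has mean zero and variance one, $\log\mathbb E[e^{\theta X}]=\theta^2/2+o(\theta^2)$ as $\theta\downarrow0$. With $\theta_k=u/\sqrt k$, a change of measure gives

$$
\mathbb E\big[\ell(S_k/\sqrt k);\,N>k\big]=e^{-u^2/2}\,\mathbb E[e^{\theta_kX}]^k\;\mathbb P^{\theta_k}(N>k)\ge\frac{\kappa u-o(1)}{\sqrt k}.
$$

Substituting into (A.6),

$$
H\sum_{k=1}^n\frac{\mathbb P(N>k)}{\sqrt k}\ge(\kappa-o(1))\log n .
$$

Thus the lower limit in the lemma is at least $\kappa/H$. Letting $u\to\infty$ and then $\delta\to0$ sends $H$ to $1/\varphi(0)$, which proves the bound.

Finally, $\mathbb E[\sqrt N]=\sum_{k\ge0}(\sqrt{k+1}-\sqrt k)\,\mathbb P(N>k)$, and this sum diverges by the bound just proved. ∎

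## References

[1] S. Asmussen, P. W. Glynn and H. Thorisson (1992). Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simul.* 2, 130–157.

[2] J. Bertoin and Y. Le Jan (1992). Representation of measures by balayage from a regular recurrent point. *Ann. Probab.* 20, 538–548.

[3] A. E. Brockwell and J. B. Kadane (2005). Identification of regeneration times in MCMC simulation, with application to adaptive schemes. *J. Comput. Graph. Statist.* 14, 436–458.

[4] R. Douc, A. Durmus, A. Enfroy and J. Olsson (2022). Boost your favorite Markov Chain Monte Carlo sampler using Kac's theorem: the Kick-Kac teleportation algorithm. arXiv:2201.05002.

[5] J. M. Flegal and R. Herbei (2012). Exact sampling for intractable probability distributions via a Bernoulli factory. *Electron. J. Stat.* 6, 10–37.

[6] A. Göbel, J. Liu, P. Manurangsi and M. Pappik (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

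[7] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan (2010). The communication complexity of correlation. *IEEE Trans. Inform. Theory* 56, 438–449.

[8] J. P. Hobert and C. P. Robert (2004). A mixture representation of π with applications in Markov chain Monte Carlo and perfect sampling. *Ann. Appl. Probab.* 14, 1295–1305.

[9] A. E. Holroyd and Y. Peres (2005). Extra heads and invariant allocations. *Ann. Probab.* 33, 31–52.

[10] P. E. Jacob and A. H. Thiery (2015). On nonnegative unbiased estimators. *Ann. Statist.* 43, 769–784.

[11] M. Kac (1954). Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* 21, 501–509.

[12] M. S. Keane and G. L. O'Brien (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 213–219.

[13] W. S. Kendall (2004). Geometric ergodicity and perfect simulation. *Electron. Commun. Probab.* 9, 140–151.

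[14] J. F. C. Kingman (1962). Some inequalities for the queue GI/G/1. *Biometrika* 49, 315–324.

[15] G. Last, P. Mörters and H. Thorisson (2014). Unbiased shifts of Brownian motion. *Ann. Probab.* 42, 431–463.

[16] A. Lee, A. Doucet and K. Łatuszyński (2014). Perfect simulation using atomic regeneration with application to Sequential Monte Carlo. arXiv:1407.5770.

[17] T. M. Liggett (2002). Tagged particle distributions or how to choose a head at random. In *In and Out of Equilibrium*, Birkhäuser, 133–162.

[18] L. Lovász and P. Winkler (1995). Exact mixing in an unknown Markov chain. *Electron. J. Combin.* 2, R15.

[19] A.-M. Lyne, M. Girolami, Y. Atchadé, H. Strathmann and D. Simpson (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statist. Sci.* 30, 443–467.

[20] J. Møller, A. N. Pettitt, R. Reeves and K. K. Berthelsen (2006). An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants. *Biometrika* 93, 451–458.

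[21] P. Mörters and I. Redl (2016). Skorokhod embeddings for two-sided Markov chains. *Probab. Theory Related Fields* 165, 483–508.

[22] D. J. Murdoch and P. J. Green (1998). Exact sampling from a continuous state space. *Scand. J. Statist.* 25, 483–502.

[23] R. M. Neal (2001). Annealed importance sampling. *Stat. Comput.* 11, 125–139.

[24] R. Paes Leme and J. Schneider (2023). Multiparameter Bernoulli factories. *Ann. Appl. Probab.* 33.

[25] J. G. Propp and D. B. Wilson (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9, 223–252.
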